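# Exact Learning Curves for Quantized Compressive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantized compressive learning trains a model on examples that have each been stored in a few bits. We determine how well this can be done. For learning linear classifiers under arbitrary distributions on the unit sphere of $\mathbb R^d$, the best $B$-bit quantizer is asymptotically equivalent to additive Gaussian noise of variance $\sigma^2=1/(d(4^{B/d}-1))$. Likewise, $k$ random projections followed by a scalar quantizer of distortion $D_Q$ are equivalent to noise of variance $1/(k(1-D_Q))$. The converse holds for all encoders and all learners, and it gives exact learning curves. For example, when $\log n\ll B\ll d=n^{o(1)}$, the minimax excess error against probit classifiers of scale $\gamma$ is $n^{-\min\{1/2,\ \gamma^2B\log 2\}+o(1)}$. We also find the exact exponents for logistic and large-margin classifiers, and the exact constant for uniform estimation of Lipschitz risks.

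## 1 Introduction

Random projection (RP) is a standard way to shrink high dimensional data before learning, and its effect on linear classifiers has been studied in detail [1, 7]. The projected coordinates must still be stored, which leads to quantized random projections [18, 21].

Li and Li [19] asked which properties of the quantizer govern generalization. They proved upper bounds for three learners, and on that basis recommended the Lloyd–Max quantizer for linear models. Upper bounds for particular learners cannot show that one quantizer is better than another. They also leave open whether more samples can make up for fewer bits, and whether a different use of the bits could do much better.

The closest lower bound we know is due to Dagan and Feldman [4]. It says that learning a halfspace of margin $\gamma$ from separately compressed examples requires $B=\Omega(\gamma^{-0.39})$ or $\log n=\Omega(\gamma^{-0.39})$, even for separable data. On the algorithmic side, polynomial approximations of the loss can be debiased against quantization or privacy noise [22, 23]. Linear regression from 1-bit data is treated in [14]. Kipnis and Reeves [16] showed that random spherical codes behave like Gaussian noise, which is a statement about one family of codes.

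**Contributions.** We give matching upper and lower bounds in the agnostic setting, both for the best $B$-bit encoder and for quantized RP's with any given scalar quantizer. In each case a single number $\sigma$ determines the answer. The constant in $\sigma$ matters because it enters the exponent of $n$.

The main step is Theorem 2, which shows that no encoder preserves more of a hidden one-dimensional projection than Gaussian noise of level $\sigma$ would. Given that, the rates take the form familiar from Gaussian deconvolution [3, 10].

## 2 Preliminaries

**Problem setting.** The examples $(x_i,y_i)$, $i\le n$, are i.i.d. from an arbitrary distribution with $x\in\mathbb R^d$, $\|x\|=1$ and $y\in\{\pm1\}$. We write $u=yx$.

Example $i$ is stored as a message $M_i=\mathrm{Enc}_i(x_i,y_i,\omega)$. The randomness $\omega$ is independent of the data and known to the learner. The learner may output any classifier $h$, possibly randomized, and $\mathrm{err}(h)$ is its error probability on an uncompressed test point.

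Given a benchmark $\mathrm{OPT}$, the *minimax excess error* is the infimum of those $\varepsilon\ge0$ for which some admissible scheme attains $\mathrm{err}(h)\le \mathrm{OPT}+\varepsilon$ with probability at least $3/4$, for every distribution.

Limits are taken as $n\to\infty$, and logarithms are natural. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$.

**Quantized RP's.** A scalar quantizer $Q$ partitions $\mathbb R$ into finitely many intervals, at least two. Only the partition carries information, so we take the reconstruction levels to be the conditional means of $g\sim N(0,1)$.

**Definition 1.** *(Distortion) $D_Q=E(g-Q(g))^2$. Thus $EQ(g)^2=E[gQ(g)]=1-D_Q$.*

**Definition 2.** *(Equivalent noise level) We consider two models, both with $d=n^{o(1)}$.*

- ***Model A (all quantizers).*** *The encoders are arbitrary measurable maps into $\{0,1\}^B$, where $\log n=o(B)$ and $B=O(d)$. Put*
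$$\sigma^2=\frac1{d(4^{B/d}-1)}.$$
- ***Model B (quantized RP's).*** *$Q$ is fixed and $M_i=(Q(R_i^Tx_i),y_i)$. The $R_i\in\mathbb R^{d\times k}$ are independent standard Gaussian matrices, $\log n=o(k)$ and $k=o(d)$. Put*
$$\sigma^2=\frac1{k(1-D_Q)}.$$

*In both models the **critical frequency** is $T=\sqrt{\log n}/\sigma$.*

When $B=o(d)$, Model A has $\sigma^2\sim1/(2B\log2)$. In Model B, $\sigma^2$ is the debiased variance at cosine $0$, in the sense of [19], of the inner product estimator with one side quantized.

All theorems below hold in both models. In [19], one matrix is shared by all examples and the test point is quantized too. Our lower bounds apply to that setting as well, since their proofs use only the marginal law of each $R_i$.

## 3 Quantized Compressive Fourier Estimation

The risks we study are linear functionals of $\chi(\zeta)=Ee^{i\langle\zeta,u\rangle}$. If we observed $u+N(0,\sigma^2I)$, we could estimate $\chi(\zeta)$ with error $e^{\sigma^2\|\zeta\|^2/2}/\sqrt n$, which reaches $1$ at $\|\zeta\|=T$. Quantized data allow the same accuracy.

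**Theorem 1.** *There are admissible encoders and an estimator $\hat\chi$ such that, for every distribution, with probability $1-o(1)$,*
$$|\hat\chi(\zeta)-\chi(\zeta)|\le n^{-1/2+o(1)}e^{\sigma^2\|\zeta\|^2/2}\qquad\text{for all }\|\zeta\|\le T .$$
*The $o(1)$ terms are uniform over distributions.*

The next theorem is the converse.

**Theorem 2.** *Fix $\delta\in(0,0.1)$. For large $n$ there are a number $\tau\in[10\sigma,C_\delta\sigma]$, a random parameter $\Theta$ that includes a vector $\xi\in\mathbb R^d$, and a conditional law given $\Theta$ of a pair $(u,S)$ with $\|u\|=1$ and $S\in\mathbb R$, such that:*

1. *Given $\Theta$, the pairs $(u,S)$ and $(-u,-S)$ have the same law, and $S\sim N(0,\tau^2\|\xi\|^2)$.*
2. *$\sup_\Theta\Pr[S\ne\langle\xi,u\rangle\mid\Theta]$ and $\Pr[\,|\|\xi\|-1|>\delta\,]$ are negligible.*
3. *Let $y$ be an independent uniform sign, and let $M$ be the message of any admissible encoder on input $(yu,y)$. Then for every $t\in\mathbb R$,*
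$$E\Big|E\big[e^{itS}\mid\Theta,\omega,y,M\big]\Big|^2\le2\exp\big(-(1-\delta)\sigma^2\min\{t^2,4T^2\}\big).\tag{1}$$

**Remark.** Hiding a direction is a standard device in statistical query lower bounds [4, 6]. The score of a quantized Gaussian sample is a cell centroid, a fact used by Barnes, Han and Özgür [2]. Combined with the van Trees inequality [11], it bounds a posterior variance from below.

A variance bound does not give (1), because a widely spread posterior can still sit on a fine lattice. We therefore hide $\xi$ in a random subspace whose dimension lies between $\log n$ and the number of bits. There the norm of the score is bounded with overwhelming probability. We then run the van Trees argument on two posterior samples under an exponential tilt. Positive definiteness of the tilt keeps the constant sharp.

## 4 Quantized Compressive Linear Classification with a Link Function

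Let $F$ be a fixed, symmetric, nondegenerate distribution function whose characteristic function $f$ is positive and log-concave on $[0,\infty)$. Examples are the probit link, with $f(t)=e^{-t^2/2}$, and the logistic link, with $f(t)=\pi t/\sinh\pi t$.

For $0<\gamma\le1$, the classifier $h_w$ predicts $+1$ with probability $F(\langle w,x\rangle/\gamma)$. Following Shalev-Shwartz, Shamir and Sridharan [20], the benchmark is $\mathrm{OPT}_F=\min_{\|w\|\le1}\mathrm{err}(h_w)$.

**Theorem 3.** *The minimax excess error against $\mathrm{OPT}_F$ is*
$$\varepsilon_F=n^{o(1)}\,G,\qquad G=\max_{0\le t\le T}\ f(\gamma t)\,\frac{e^{\sigma^2t^2/2}}{\sqrt n}.$$

For the two standard links the maximum is attained at an endpoint, up to a factor $n^{o(1)}$. This gives the following.

**Corollary 1.** *We have $\varepsilon_F=n^{-\kappa+o(1)}$, where*
$$\kappa_{\rm probit}=\min\Big\{\frac12,\ \frac{\gamma^2}{2\sigma^2}\Big\},\qquad \kappa_{\rm logistic}=\min\Big\{\frac12,\ \frac{\pi\gamma}{\sigma\sqrt{\log n}}\Big\}.$$
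*In Model A with $B=o(d)$, the unquantized rate $n^{-1/2+o(1)}$ is attainable if and only if*
$$B\ge\frac{1-o(1)}{2\gamma^2\log 2}\quad\text{(probit)},\qquad B\ge(1-o(1))\frac{\log_2n}{8\pi^2\gamma^2}\quad\text{(logistic)}.$$

**Choice of $Q$.** Since $G=\sup_{t\ge0}f(\gamma t)\min\{1,e^{\sigma^2t^2/2}/\sqrt n\}$, the rate is monotone in $\sigma$. In Model B it depends on $Q$ only through $k(1-D_Q)$. For given $k$ and bit depth $b$, the Lloyd–Max quantizer therefore has the best exponent for every link. If instead the total $kb$ is fixed, the sign quantizer is best, because it has $1-D_Q=2/\pi$, while $(1-D_Q)/b\le1/2$ for $b\ge2$.

## 5 Quantized Compressive Large-Margin Classification

We next take the benchmark $\mathrm{OPT}_\gamma=\inf_{\|w\|=1}\Pr[y\langle w,x\rangle<\gamma]$. Let $\varepsilon_\gamma$ be the corresponding minimax excess error.

**Theorem 4.** *If $\gamma T$ is bounded, then $\varepsilon_\gamma$ is bounded away from zero. If $\gamma T\to\infty$ and $\gamma T=o(\log n)$, then*
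$$\varepsilon_\gamma=\exp\Big(-(1+o(1))\frac{\gamma\sqrt{\log n}}{\sigma}\Big).$$
*In Model A the assumption $d=n^{o(1)}$ can be weakened to $B=n^{o(1)}$.*

**Remark.** The flipping probabilities in [7, 19] are of order $\exp(-\Theta(\gamma^2/\sigma^2))$ for a point at margin $\gamma$, whatever the sample size. They vanish only if $\sigma\ll\gamma$. Theorem 4 shows that the true condition for consistency is $\sigma\ll\gamma\sqrt{\log n}$.

## 6 Quantized Compressive Risk Estimation

A stored dataset is often used to evaluate many models under many losses. Consider estimators $\hat L(w,\ell)$ of $L(w,\ell)=E\,\ell(y\langle w,x\rangle)$. Let $\varepsilon_{\rm Lip}$ be the infimum of those $\varepsilon$ for which some admissible scheme attains
$$\sup_{\|w\|\le1}\ \sup_{\ell\ \text{1-Lipschitz}}|\hat L(w,\ell)-L(w,\ell)|\le\varepsilon$$
with probability at least $3/4$, for every distribution. This is the dual form of the max-sliced Wasserstein distance.

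**Theorem 5.**
$$\varepsilon_{\rm Lip}=\Big(\frac\pi2+o(1)\Big)\frac{\sigma}{\sqrt{\log n}}.$$

In particular, minimizing $\hat L$ gives excess risk at most $(\pi+o(1))\sigma/\sqrt{\log n}$ for every 1-Lipschitz loss, even one chosen after compression.

## 7 Numerical Study

Table 1 evaluates Corollary 1 for the probit link. It uses the standard Lloyd–Max distortions, $B=kb$ in Model B, and $B=o(d)$. The entries come from the formulas, not from simulation.

*Table 1: Exponents and thresholds for the probit link.*

| Encoder | $D_Q$ | $\kappa$ at $\gamma^2B=1/2$ | $\gamma^2B$ needed for $\kappa=1/2$ |
|---|---|---|---|
| Optimal | – | 0.347 | 0.72 |
| 1-bit RP | 0.363 | 0.159 | 1.57 |
| 2-bit Lloyd–Max RP | 0.117 | 0.110 | 2.27 |
| 3-bit Lloyd–Max RP | 0.035 | 0.080 | 3.11 |

Sign projections need $\pi\log2\approx2.18$ times as many bits as the optimal encoder. The same factor applies in Theorems 4 and 5.

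## 8 Concluding Remarks

For the problems studied here, a quantizer acts on generalization through one number, its equivalent noise level. For quantized RP's that number is set by the distortion. Over all encoders it is set by the Gaussian distortion–rate function.

The results have limits. Our learners search over a net and are not efficient. The hard distributions have label noise, so separable data may allow faster rates. We do not determine the large-margin exponent when $\gamma T\asymp\log n$. We also do not treat quantizers trained on the data, or nearest neighbor classification.

## A Proofs of Theorems

### A.1 Technical Lemmas

We use standard concentration bounds for Gaussian norms, random projections and singular values of Gaussian matrices without comment.

**Lemma A1.** *Let $Z$ be a standard Gaussian vector conditioned on a convex set of positive measure. Then $\mathrm{Cov}(Z)\preceq I$. Conditioning further on an event of probability $e^{-a}$ moves the mean by at most $\sqrt{2a}$.*

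*Proof.* The Brascamp–Lieb inequality [8] gives covariance at most $I$ for $Z$ and for each of its exponential tilts. Hence $\log Ee^{\langle v,Z-EZ\rangle}\le\|v\|^2/2$. By Jensen's inequality, the shift $\Delta$ of the mean satisfies $\langle v,\Delta\rangle\le a+\|v\|^2/2$. Take $v=\Delta$. ∎

**Lemma A2.** *[13] For $n$ i.i.d. real variables of variance $v$, the median of $b\le n$ block means is within $C\sqrt{vb/n}$ of the mean with probability at least $1-e^{-b/8}$.*

**Lemma A3.** *(Favard–Akhiezer–Krein, see [5]) Every $2\pi$-periodic 1-Lipschitz function is uniformly within $\pi/(2N)$ of a trigonometric polynomial of degree less than $N$.*

### A.2 Proof of Theorem 1

It suffices to construct, for each unit $w$ and $0\le t\le T$, a one-message estimator of $e^{it\langle w,u\rangle}$ with negligible bias and second moment at most $n^{o(1)}e^{\sigma^2t^2}$.

Indeed, take a $1/n$-net of the ball of radius $T$. Its log-cardinality is $O(d\log n)=n^{o(1)}$. Apply Lemma A2 with $b=O(d\log n)$ to the real and imaginary parts at each net point. The bound extends to the whole ball because $\chi$ is 1-Lipschitz.

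**Model A.** Fix $\delta>0$ and let $\sigma'=(1+\delta)\sigma$. We simulate $Y=u+\sigma'W$, with $W\sim N(0,I)$, by rejection sampling as in [12].

Let $\Lambda$ be the likelihood ratio of $N(u,\sigma'^2I)$ to $N(0,(\sigma'^2+1/d)I)$, and put $\mu=1/(1+d\sigma'^2)$. Then
$$\log\Lambda(Y)=\frac d2\log\Big(1+\frac1{d\sigma'^2}\Big)+\frac\mu2\big(d-\|W\|^2\big)+\sqrt{d\mu(1-\mu)}\,\langle u,W\rangle .$$
Since $B=O(d)$, the first term is at most $(1-2c)B\log2$ for some constant $c>0$ depending on $\delta$. Also $d\mu=O(B)$. Hence $\Lambda(Y)\le2^{(1-c)B}$ except with probability $e^{-\Omega(B)}$, which is negligible.

Let $\omega$ supply $2^B$ independent draws from $N(0,(\sigma'^2+1/d)I)$ for each example. The encoder accepts each draw with probability $\min\{1,2^{-(1-c)B}\Lambda\}$ and sends the index of the first accepted draw. No draw is accepted with probability at most $\exp(-2^{cB}/2)$. The law of the accepted draw is within negligible total variation of the law of $Y$.

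We may therefore assume that the learner sees $Y$ for all $n$ examples. The estimator $e^{it\langle w,Y\rangle+\sigma'^2t^2/2}$ is unbiased, with second moment at most $n^{3\delta}e^{\sigma^2t^2}$ for $\delta\le 1$. Now let $\delta\to0$ slowly.

**Model B.** The label is known, so it suffices to estimate $e^{its}$, where $s=\langle w,x\rangle$. Put $\alpha=1-D_Q$. For a column $r$ of $R_i$, let $g=\langle r,x\rangle$ and $g'=\langle r,w\rangle$. The learner knows $Q(g)$ and $g'$, and $Q(g)g'/\alpha$ is sub-Gaussian with mean $s$.

Average this quantity over $\lceil\sqrt{k\log n}\rceil$ columns and clip the result to $[-1,1]$. This gives a pilot estimate $s_0$ with $|s_0-s|=o(1)$ except with negligible probability.

For each of the remaining $N\sim k$ columns, define
$$z=s_0+Q(g)\big(g'-s_0Q(g)\big)/\alpha .$$
Given $s_0$, these variables are i.i.d. with mean $s$. When $s_0=s$, Lemma A1 shows that their variance is
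$$\alpha^{-2}E\big[Q(g)^2\big(s^2\,\mathrm{Var}(g\mid Q(g))+1-s^2\big)\big]\le1/\alpha .$$
Changing $s_0$ adds $(s_0-s)(1-Q(g)^2/\alpha)$ to $z$. So the variance $v$ is always $O(1)$, and $v\le(1+o(1))/\alpha$ except with negligible probability.

Let $P$ be the degree-$N$ Taylor polynomial of $z\mapsto e^{itz}$ at $0$, and let $e_j$ be the elementary symmetric polynomials. Consider the U-statistic [15]
$$U=\sum_{j=0}^N\frac{(it)^j}{j!}\frac{e_j(z_1,\dots,z_N)}{\binom Nj}=\sum_{j=0}^N\frac{P^{(j)}(s)}{j!}\frac{e_j(z_1-s,\dots,z_N-s)}{\binom Nj}.$$
The two expressions agree because both are symmetric, are affine in each variable, and equal $P$ on the diagonal. Thus $EU=P(s)$. The bias is at most $T^{N+1}/(N+1)!$, which is negligible because $T=o(N)$.

Given $s_0$, the terms of the second sum are orthogonal, so
$$E[|U|^2\mid s_0]=\sum_{j=0}^N\frac{|P^{(j)}(s)|^2v^j}{j!\,N(N-1)\cdots(N-j+1)}.$$
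Put $a=t^2v/N$, and note that $a=O(\log n)=o(T)$.

- For $j\le T$ we have $|P^{(j)}(s)|\le2t^j$. These terms sum to at most $4e^{a/(1-T/N)}$.
- For $j>T$ we have $|P^{(j)}(s)|\le t^je^T$, and the falling factorial is at least $(N/e)^j$. These terms sum to at most $e^{2T}\sum_{j>T}(e^2a/j)^j=o(1)$.

Averaging over $s_0$ gives $E|U|^2\le n^{o(1)}e^{\sigma^2t^2}$. ∎

### A.3 Proof of Theorem 2

Fix a small $\eta>0$. We write $o_\eta(1)$ for quantities whose limit superior in $n$, in absolute value, tends to $0$ with $\eta$. All bounds are uniform over encoders.

**The ensemble.** Let $N=B$ in Model A and $N=k$ in Model B, so that $\sigma^2\asymp1/N$. Put
$$p=\min\{d-1,\lceil N/\eta\rceil\},\qquad m=\lceil T\rceil,\qquad J=\frac1{1+p\sigma^2},\qquad a^2=\frac1{\eta J},\qquad \varrho^2=(1+\eta)p .$$
Then $\log n=o(m)$ and $m=o(p)$. Moreover $c\le p\sigma^2\le C/\eta$, with $c$ and $C$ independent of $\eta$.

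Let $V$ be a uniformly random $m$-dimensional subspace of $\mathbb R^p$, with projection $P_V$. Given $V$, draw independently
$$\xi\sim N(0,P_V/m),\qquad\theta\sim N(0,a^2P_V),\qquad Z\sim N(0,I_p).$$
Set $\Theta=(V,\xi)$, $X=\theta+Z$ and $S=\langle\xi,X\rangle/\varrho$. Using an independent uniform sign, define
$$u=\Big(X/\varrho,\ \pm\sqrt{1-\|X\|^2/\varrho^2}\Big)\in\mathbb R^{p+1}\subseteq\mathbb R^d .$$
On the negligible event $\|X\|>\varrho$, put $u=\pm e_{p+1}$.

Properties 1 and 2 hold with $\tau^2=(1+a^2)/\varrho^2$ when $\eta$ is small. For property 3, absorb $y$ and the sign in $u$ into $\omega$. By Jensen's inequality this can only increase the left side of (1). Now $M$ is a function of $(X,\omega)$.

**Step 1: the centroid is short.** Let $v=E[Z\mid\theta,\omega,M]$. We claim that, except with negligible probability,
$$\|v\|^2\le(1+o_\eta(1))\,pJ.\tag{2}$$

It suffices to prove this for the conditional mean $\tilde v$ given a refinement of $M$. Indeed, $E(\|v\|-b)_+\le E(\|\tilde v\|-b)_+$ by Jensen's inequality. If $\Pr[\|\tilde v\|>b]$ is negligible, then so is the right side by Cauchy–Schwarz, and hence so is $\Pr[\|v\|>b+1]$.

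*Model A.* Refine $M$ by the event $\|Z\|^2\le(1+\eta)p$. Except with negligible probability, $Z$ falls in a refined cell that lies inside this ball and has Gaussian measure $\alpha\ge2^{-(1+\eta)B}$.

Let $pq$ be the conditional mean of $\|Z\|^2$ on that cell, so that $q\le1+\eta$. The conditional differential entropy of $Z$ is $\log\alpha+\frac p2\log2\pi+\frac{pq}2$. Gaussians maximize entropy for a given total variance, so
$$pq-\|\tilde v\|^2\ge p\,\alpha^{2/p}e^{q-1}\ge pq\,\alpha^{2/p}.$$
It follows that
$$\|\tilde v\|^2\le(1+\eta)^2p\,(1-4^{-B/p})=\frac{(1+\eta)^2p}{1+p\sigma_p^2},\qquad\sigma_p^2=\frac1{p(4^{B/p}-1)} .$$
If $p=d-1$, then $\sigma_p\sim\sigma$. Otherwise $\sigma_p^2\ge(1-O(\eta))/(2B\log2)\ge(1-O(\eta))\sigma^2$. This proves (2).

*Model B.* Replacing $R$ by $yR$, we may assume $M=Q(R^Tu)$. Let $R'$ consist of the first $p$ rows of $R$, and let $r_0$ be row $p+1$. Write $R'=O(R'^TR')^{1/2}$, where $O$ is a uniformly random orthonormal $k$-frame. Since $k/p\le\eta$, the following hold except with negligible probability:
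$$\big\|(R'^TR')^{1/2}/\varrho-I\big\|\le3\sqrt\eta,\qquad \|O^T\theta\|^2=o(k),$$
$$\|O^TZ\|^2\le2k,\qquad\|r_0\|^2\le2k,\qquad 0\le1-\|X\|^2/\varrho^2\le2\eta .$$
Together they give $\|R^Tu-O^TZ\|^2\le C\eta k$.

Compare $M$ with $M'=Q(O^TZ)$. At most $C\eta^{1/2}k$ coordinates of $R^Tu$ and $O^TZ$ differ by more than $\eta^{1/4}$. Except with negligible probability, at most $C\eta^{1/4}k$ coordinates of $O^TZ$ lie within $\eta^{1/4}$ of a border of $Q$.

Hence $M$ lies in a Hamming ball around $M'$ of cardinality $e^{o_\eta(1)k}$. Except with further probability $e^{-\eta k}$, the observed value of $M$ then has conditional probability at least $e^{-o_\eta(1)k}$ given $(\theta,\omega,M')$.

The cells of $M'$ are convex. By Lemma A1, $\tilde v=E[Z\mid\theta,\omega,M,M']$ is within $o_\eta(1)\sqrt k$ of $E[Z\mid\theta,\omega,M']=O\,Q(O^TZ)$. The squared norm of the latter is at most $(1+\eta)k(1-D_Q)=(1+o_\eta(1))pJ$ except with negligible probability. This proves (2).

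**Step 2: the posterior score is short.** Let $\mathcal F=(V,\omega,M)$. The posterior density of $\theta$ on $V$ given $\mathcal F$ is proportional to $e^{-\|\theta\|^2/(2a^2)}\Pr[M\mid\theta,\omega]$. The second factor is a Gaussian convolution of an indicator, so it is positive, smooth and bounded, with bounded gradient. The gradient of the log-density is
$$H=-\theta/a^2+P_Vv .$$

Except with negligible probability, the following three bounds hold.

- $\|\theta/a^2\|^2\le2\eta mJ$.
- $\langle v,\theta/\|\theta\|\rangle^2\le\eta mJ$. This component is a conditional expectation of a standard normal variable, hence sub-Gaussian, and $\log n=o(mJ)$.
- The projection of $v$ on $V\cap\theta^\perp$ has squared norm at most $(1+\eta)(m/p)\|v\|^2$. Given $(\theta,\omega,M)$, the vector $v$ is fixed, while $V\cap\theta^\perp$ is a uniformly random $(m-1)$-dimensional subspace of $\theta^\perp$.

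Combining these with (2), except with negligible probability,
$$\|H\|^2\le(1+o_\eta(1))\,mJ.\tag{3}$$
We also have $E\|H\|^4=O(p^2)$.

**Step 3: two posterior samples.** Let $\theta,\theta'$ be independent draws from the posterior given $\mathcal F$, with scores $H,H'$. Put $\Delta=\theta-\theta'$ and
$$\Psi(\lambda)=Ee^{-\lambda\|\Delta\|^2/2}.$$
Let $E_\lambda$ denote expectation under the weight $e^{-\lambda\|\Delta\|^2/2}/\Psi(\lambda)$, and let $r=E_\lambda\|\Delta\|^2=-2(\log\Psi)'(\lambda)$.

Integrating by parts in $\theta$ and in $\theta'$ gives
$$E_\lambda\langle\Delta,H-H'\rangle=-2(m-\lambda r).$$
The Gaussian kernel is positive definite and the two draws are conditionally i.i.d., so $E_\lambda\langle H,H'\rangle\ge0$. Therefore $E_\lambda\|H-H'\|^2\le2E_\lambda\|H\|^2$.

Fix $A>0$. As long as $\Psi(\lambda)\ge n^{-A}$, the exceptional event in (3) contributes negligibly to $E_\lambda\|H\|^2$. Thus $E_\lambda\|H\|^2\le mJ'$, with $J'=(1+o_\eta(1))J$ independent of $A$. By Cauchy–Schwarz,
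$$2(m-\lambda r)^2\le r\,mJ'.$$

Suppose that $\lambda m=O(\log n)$, so that $\lambda=o(1)$. Either $r\ge2m/J'$, or $\lambda r=o(m)$. In both cases $r\ge(2-o(1))m/J'$. Since $\Psi$ is nonincreasing and $\Psi(0)=1$, integration yields
$$\Psi(\lambda)\le\exp\big(-(1-o_\eta(1))\,\lambda m(1+p\sigma^2)\big)+n^{-A}.\tag{4}$$

**Step 4: from $\theta$ to $X$.** Given $(V,\omega,X)$, we have $\theta\sim N(\beta P_VX,\beta P_V)$ with $\beta=a^2/(1+a^2)$. Write $\Phi(\zeta)=E[e^{i\langle\zeta,X\rangle}\mid\mathcal F]$. For $\zeta\in V$,
$$E[e^{i\langle\zeta,\theta\rangle}\mid\mathcal F]=e^{-\beta\|\zeta\|^2/2}\,\Phi(\beta\zeta).$$
Averaging the squared modulus over $\mathcal F$ and $\zeta\sim N(0,\lambda P_V)$ gives $\Psi(\lambda)=E\big[e^{-\beta\|\zeta\|^2}|\Phi(\beta\zeta)|^2\big]$.

Except with negligible probability, $\|\zeta\|^2\le(1+\eta)\lambda m$. Since $A$ in (4) is arbitrary and $p\sigma^2\ge c$, we obtain
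$$E|\Phi(\beta\zeta)|^2\le\exp\big(-(1-o_\eta(1))\,\lambda m\,p\sigma^2\big)+\text{negligible}.$$

For $|t|\le2T$, take $\lambda m=t^2/(\beta\varrho)^2=O(\log n)$. Given $\mathcal F$, the vector $\beta\zeta$ has the law of $t\xi/\varrho$, so the left side is the left side of (1). Also $\lambda mp\sigma^2\ge\sigma^2t^2/(1+\eta)$. This proves (1) for $|t|\le2T$ when $\eta$ is small.

Finally, the left side of (1) equals $E\exp\big(-t^2\|P_V(X-X')\|^2/(2m\varrho^2)\big)$ for two posterior draws $X,X'$. It is therefore nonincreasing in $|t|$, which covers $|t|>2T$. ∎

### A.4 A Testing Lemma

Take the ensemble of Theorem 2. Let $q\ge0$ be bounded by a constant, with even part at least $b_0\ge 1/n$ and odd part $h(s)=\int e^{its}\nu(dt)$. Given $\Theta$, let $P_\pm$ be the law of $(yu,y)$ after reweighting by $q(\pm S)$.

By symmetry the two normalizing constants are equal, and $P_-$ is $P_+$ with all labels flipped. The event $S\neq\langle\xi,u\rangle$ remains negligible under both laws.

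**Lemma A4.** *Suppose that*
$$\frac{2\sqrt n}{b_0}\int\exp\Big(-\frac{1-\delta}2\sigma^2\min\{t^2,4T^2\}\Big)\,|\nu|(dt)\le\frac14.\tag{5}$$
*For any admissible encoders there is a $\Theta$ with $|\|\xi\|-1|\le\delta$ such that the laws of the learner's input under $P_+$ and $P_-$ are at total variation distance less than $1/2$. Under one of them, the learner's error is at least $1/2$ with probability greater than $1/4$.*

*Proof.* Given $(\Theta,\omega)$, the pairs $(y_i,M_i)$ are independent. Relative to the unweighted law, each has density
$$G_\pm=E[q(\pm S)\mid\Theta,\omega,y_i,M_i]\,\big/\,E[q(S)\mid\Theta].$$
We have
$$\big(\sqrt{G_+}-\sqrt{G_-}\big)^2\le\frac{(G_+-G_-)^2}{G_++G_-}\le\frac{2}{b_0^2}\,E[h(S)\mid\Theta,\omega,y_i,M_i]^2 .$$
Bound the expectation of the right side by Minkowski's inequality and (1). Squared Hellinger distance is subadditive over products and dominates squared total variation. So the total variation distance, averaged over $\Theta$, is at most the left side of (5). Markov's inequality gives the required $\Theta$.

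The errors of any classifier under $P_+$ and $P_-$ sum to $1$. The events that the error is below $1/2$ under $P_+$, and below $1/2$ under $P_-$, are therefore disjoint. They cannot both have probability at least $3/4$ under their respective laws. ∎

Consequently, a lower bound on $1/2-\mathrm{OPT}$ under $P_+$ that holds whenever $|\|\xi\|-1|\le\delta$ is a lower bound on the minimax excess error. Below we put $w=\xi/\|\xi\|$.

### A.5 Proof of Theorem 3

Fourier inversion gives
$$\mathrm{err}(h_w)=\frac12-\frac1\pi\int_0^\infty f(\gamma t)\,\mathrm{Im}\,\chi(tw)\,\frac{dt}t.\tag{6}$$

**Upper bound.** Estimate (6) by integrating over $[1/n,T]$ with $\hat\chi$ in place of $\chi$. We have $|\mathrm{Im}\,\chi(tw)|\le t$. By Theorem 1, the estimation error is, uniformly in $w$, at most
$$\frac1n+n^{-1/2+o(1)}\max_{t\le T}|f(\gamma t)|e^{\sigma^2t^2/2}+\int_T^\infty|f(\gamma t)|\frac{dt}t.\tag{7}$$

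Log-concavity implies that $f$ is nonincreasing and integrable on $[0,\infty)$, and that $f(s+t)\le f(s)f(t)$ there. The last term in (7) is therefore at most $Cf(\gamma T)/(\gamma T)\le CG/(\gamma T)$.

If $\gamma T\ge1$, minimizing the estimate gives excess error at most $n^{o(1)}G$. If $\gamma T<1$, then $G\ge f(1)$ and the bound is trivial.

**Lower bound.** Let $t_*$ attain the maximum defining $G$.

If $t_*<1/\sigma$, then $G\le2/\sqrt n$. Take $x=e_1$ and $Ey=\pm1/(8\sqrt n)$. Even without quantization the two samples are at total variation distance less than $1/2$, while $1/2-\mathrm{OPT}_F\ge(2F(1)-1)/(16\sqrt n)$.

Otherwise, put
$$t=\frac{t_*}{1+\delta},\qquad q(s)=1+A\sin ts,\qquad A=\frac{e^{(1-\delta)\sigma^2t^2/2}}{8\sqrt n}.$$
Then (5) holds with $b_0=1$. Let $t'=t\|\xi\|\in[2/\tau,t_*]$. Before reweighting, $S/\|\xi\|\sim N(0,\tau^2)$. So under $P_+$, up to a negligible term,
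$$\frac12-\mathrm{err}(h_w)=\frac A{2\pi}\int_0^\infty f(\gamma r)\Big(e^{-\tau^2(r-t')^2/2}-e^{-\tau^2(r+t')^2/2}\Big)\frac{dr}r .$$
The integrand is nonnegative, and the bracket is at least $1/2$ on $[t'-1/\tau,t']$. Since $\tau T=O(\sqrt{\log n})$, the right side is at least
$$\frac{A\,f(\gamma t_*)}{4\pi\tau T}\ge n^{-2\delta-o(1)}G.$$
As $\delta$ is arbitrary, the theorem follows. ∎

### A.6 Proof of Theorem 4

Both bounds use the map $\psi(z)=\sqrt{z^2-\lambda^2}$, which is classical in window design and in approximating the sign function [9, 17]. We choose the branch that is asymptotic to $z$ in the upper half-plane. There $\mathrm{Im}\,\psi(z)\ge\mathrm{Im}\,z$. For real $z>\lambda$ we have $dz\le d\psi$.

**Upper bound.** Let $T_-=(1-\delta)T$, $\lambda=\gamma T_-$, and
$$K(z)=\Big(\frac{\sin(\psi(z)/2)}{\psi(z)/2}\Big)^2 .$$
This function is even, entire of exponential type $1$, and nonnegative on $\mathbb R$. On $[-1,1]$ it is at least $ce^\lambda/\lambda^2$, while $\int_\lambda^\infty K\le\pi$.

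Let $F_\lambda$ be the distribution function with density proportional to $K$. Then $1-F_\lambda(\lambda)\le C\lambda^2e^{-\lambda}$. The classifier that predicts $+1$ with probability $F_\lambda(T_-\langle w,x\rangle)$ thus has error at most
$$\Pr[\langle w,u\rangle<\gamma]+C\lambda^2e^{-\lambda}.$$

By the Paley–Wiener theorem, the characteristic function of $F_\lambda$ vanishes outside $[-1,1]$. Apply (6) and (7) to this link, with scale $1/T_-$. The errors of all these classifiers are estimated to within $n^{-\delta/2}=o(e^{-\lambda})$. Minimizing the estimate gives $\varepsilon_\gamma\le C\lambda^2e^{-\lambda}$.

**Lower bound.** Let $T_+=(1+\delta)T$ and $\lambda=\max\{1,(1+\delta)\gamma T_+\}$. Define
$$W(z)=\frac{e^{i\psi(z)}}{(1-i\psi(z))^2},\qquad h(s)=\mathrm{Im}\,W(T_+s).$$
The function $h$ is odd. It vanishes for $|s|\le\lambda/T_+$, because $W$ is real on $[-\lambda,\lambda]$.

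The function $e^{-iz}W(z)$ belongs to the Hardy space $H^2$ of the upper half-plane. Hence the Fourier transform $\nu$ of $h$ is supported on $|t|\ge T_+$. On the real line,
$$|W|\le\frac1{1+|\psi|^2},\qquad|W'|\le\frac{3|z|}{|\psi|(1+|\psi|^2)}.$$
By the Hölder and Hausdorff–Young inequalities, $|\nu|(\mathbb R)\le C(\|W\|_{3/2}+\|W'\|_{3/2})$, which is bounded by a polynomial in $\lambda$.

Take $q=|h|+h+b_0$ with $b_0=n^{-\delta/8}$. Since $(1-\delta)(1+\delta)^2\ge1+\delta/2$, condition (5) holds for large $n$. Up to a negligible term,
$$\frac12-\mathrm{OPT}_\gamma\ \ge\ P_+[S\ge\lambda/T_+]-\frac12\ \ge\ \frac{E[h(S)\,\mathrm{sign}\,S]-b_0}{2\,(E|h(S)|+b_0)},\tag{8}$$
where the expectations are unweighted.

Let $\phi$ be the density of $T_+S\sim N(0,b^2)$, where $9\sqrt{\log n}\le b=O(\sqrt{\log n})$. Then $E|h(S)|\le\pi\phi(0)$, and
$$E[h(S)\,\mathrm{sign}\,S]=2\,\mathrm{Im}\int_0^\infty W(z)\phi(z)\,dz.$$
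Move the contour so that it runs from $0$ to $ib^2$ and then horizontally to infinity.

- On the vertical part, $W>0$ and $\phi\ge\phi(0)$. Its first unit of length already contributes at least $2\phi(0)e^{-\lambda-1}/(2+\lambda)^2$.
- On the horizontal part, $|W|\le e^{-b^2}$. Its contribution is at most $e^{-b^2/2}\le n^{-40}$ in absolute value.

Since $\lambda=o(\log n)$, the first contribution is $n^{-o(1)}$ and dominates $b_0$. So (8) gives $\varepsilon_\gamma\ge ce^{-\lambda}/(2+\lambda)^2$. This proves the claim for bounded $\gamma T$. Letting $\delta\to0$ in the two bounds proves the exact exponent.

**Arbitrary $d$ in Model A.** The lower bound uses only $p+1=O(B)$ coordinates, so it is unchanged.

For the upper bound, suppose $d>d'=\lceil T^2\log^2n\rceil$. Apply one shared Gaussian projection to $\mathbb R^{d'}$ and renormalize. For any fixed pair of unit vectors, the inner product changes by $O(\sqrt{\log n/d'})=o(\gamma)$ except with probability $n^{-2}$.

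By Markov's inequality, with probability $1-o(1)$ the projected distribution has benchmark at most $\mathrm{OPT}_\gamma+2/n$ at margin $(1-o(1))\gamma$. We have $d'=n^{o(1)}$ and $B=O(d')$, and $\sigma$ does not increase when the dimension decreases. The upper bound above therefore applies. ∎

### A.7 Proof of Theorem 5

**Upper bound.** We may assume $\ell(0)=0$. Extend $\ell$ from $[-1,1]$ to a $2\pi$-periodic 1-Lipschitz function, and apply Lemma A3 with $N=\lceil(1-\delta)T\rceil$. This gives an approximation $\sum_{|j|<N}c_je^{ijs}$ with $|c_j|=O(1)$.

Put $\hat L(w,\ell)=\mathrm{Re}\sum_jc_j\hat\chi(jw)$. By Theorem 1, uniformly in $w$ and $\ell$,
$$|\hat L-L|\le\frac\pi{2N}+O(Nn^{-\delta/2})\le\frac{\pi/2+o(1)}{(1-\delta)T}.$$

**Lower bound.** Let $\Lambda(z)=\arcsin(\sin z)$, an odd 1-Lipschitz triangular wave with maximum $\pi/2$. Fix a Fejér kernel $K$ of mean $1$ whose order is large enough that the mean of $\Lambda(z)K(z-\pi/2)$ over a period is at least $\pi/2-\delta$.

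With $T_+=(1+\delta)T$, take $q(s)=\delta+K(T_+s-\pi/2)$. Its odd part is a fixed finite combination of frequencies $jT_+$ with $j\ne0$. So (5) holds with $b_0=\delta$ for large $n$.

Let $\ell(s)=\Lambda(T_+\|\xi\|s)/(T_+\|\xi\|)$. The variance of $T_+S$ tends to infinity, so $T_+S$ is asymptotically uniform modulo $2\pi$. Hence under $P_+$,
$$L(w,\ell)\ge\frac{\pi/2-\delta-o(1)}{(1+\delta)^3\,T}.$$
Under $P_-$ the value of $L(w,\ell)$ is the negative of its value under $P_+$.

An estimator whose error is below this bound with probability $3/4$ would distinguish $P_+$ from $P_-$ by its sign, contradicting Lemma A4. Letting $\delta\to0$ completes the proof. ∎
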